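# Collective evolution of weights can take a tower of exponentials of time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convergence rate of the transport equation that describes gradient descent with quadratic loss in infinitely wide shallow networks. We consider scalar-input networks with neurons $c\,\sigma(wx)$, where $\sigma$ belongs to a class of compactly supported odd functions with one hump on each half-line. For explicit countable training sets, we prove that the loss converges to zero at the exact rate $\gamma^{\log^* t}$, where $0<\gamma<1$ and $\log^*$ is the iterated logarithm. This holds for every bounded initial density with bounded output weights and a positive lower bound on a box around the origin, once the amplitude of the ground truth is large enough. With frozen inner weights, the same problems have loss $O(1/t)$. On the first $n$ training points, the training time is a tower of $n+O(1)$ exponentials. Conversely, for smooth models with linear output and inner weights on a closed manifold, we show that a single plateau costs at most one exponential.

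## 1. Introduction

When the hidden layer of a shallow network is very wide, gradient descent moves the distribution of neurons according to a nonlinear transport equation [MMN18, CB18, RV18, SS20, Y18]. Yarotsky [Y18] proposed two approximate descriptions of its convergence rate. One freezes the inner weights and is meant for small output weights. The other linearizes the equation at a global minimizer. In both cases the rate is read off from the spectrum of a linear operator and is typically a power law (see also [VY21]). The same paper observed that the equation has non-optimal pointlike stationary distributions, onto which a cloud of neurons can contract.

Later work confirms polynomial rates in favorable situations. Chizat, Colombo, Colombo and Fernández-Real [CCCF26] prove them near smooth positive minimizers. Lin and Rigollet [LR26] prove them globally for a class of energies minimized by the uniform measure. Glasgow and Bruna [GB26] show that a sufficiently fast polynomial rate yields guarantees at polynomial width. For general ground truths, the theorem of Chizat and Bach [CB18] and its extensions [PPP26] say that, under suitable assumptions, a convergent solution has a globally optimal limit. They give no rate.

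The lower bounds we know for this equation are polynomial [WE20, LR26], and those of [WE20] concern ground truths that are hard to approximate. In finite dimension, gradient descent can take time exponential in the number of saddle points [D17] or in the depth of a linear network [Sh19].

We show that the true rate can be non-elementary, even when frozen features learn the ground truth at the rate $1/t$. In our examples the solution does reach zero loss, but
$$L(t)\asymp \gamma^{\log^* t}.$$
Here $\log^*t$ is the number of times the logarithm must be applied to bring $t$ down to at most $1$. Each further constant factor in the loss thus costs an exponentiation of the training time. No fine tuning is involved: each label can vary independently within a factor of two, and the initial density is arbitrary within the stated bounds.

The construction has restrictions. The activation is compactly supported, so ReLU and sigmoids are not covered. The network has no biases, the training set is designed for the purpose, and the ground truth has large amplitude. All statements concern infinite width.

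The idea of chaining plateaus so that each prolongs the next appears in [D17], where each saddle multiplies the escape time by a constant. Here each plateau exponentiates it. In section 2 we recall the transport equation and show that one exponential per plateau is the worst possible. In section 3 we state the main theorem and reduce it to three lemmas, which are proved in the appendix.

## 2. General theory

### 2.1. Models with linear output

We consider predictions and losses of the form
$$\widehat f(x)=\int c\,\varphi(w,x)\,dp(c,w),\qquad L=\tfrac12\|\widehat f-f\|^2_{L^2(\mu)},$$
where $p$ is the distribution of the weights. Put $V(w,t)=\int (f-\widehat f)(x)\varphi(w,x)\,d\mu(x)$. The transport equation is
$$\partial_tp+\partial_c(pV)+\nabla_w\cdot(p\,c\nabla_wV)=0.$$
Its solution is the image of the initial distribution $p_0$ under the characteristic flow
$$\dot c=V(w,t),\qquad \dot w=c\,\nabla_wV(w,t).\tag{1}$$

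We assume that $w\mapsto\varphi(w,\cdot)\in L^2(\mu)$ is $C^2$ and bounded together with its first two derivatives, and that $p_0$ is supported in a strip $|c|\le B$. A characteristic starting in this strip is called a *particle*.

System (1) is an ordinary differential equation for the displacements of the particles, with a locally Lipschitz right-hand side in the supremum norm. It satisfies
$$\dot L=-\int\big(V^2+c^2|\nabla V|^2\big)\,dp.\tag{2}$$
Hence $V$ stays bounded in $C^2$, and the solution is unique and global. Moreover, $|c|\le C(1+t)$, and the flow map is Lipschitz on the strip with constant at most $e^{C(1+t)^2}$.

### 2.2. Frozen inner weights

The small-output-weight approximation of [Y18] replaces the second equation in (1) by $\dot w=0$.

**Proposition 1.** *Suppose that $f=\int c_*(w)\varphi(w,\cdot)\,dp_0$ with $c_*\in L^2(p_0)$. With frozen inner weights,*
$$L(t)\le \frac{\|c(0)-c_*\|_{L^2(p_0)}^2}{4t}.$$

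*Proof.* We have $\frac d{dt}\|c-c_*\|^2_{L^2(p_0)}=-4L$, and $L$ is nonincreasing. ∎

### 2.3. The lifetime of a plateau

On a plateau of the loss, $V$ stays close to a fixed nonzero function, so $V$ or $-V$ has a persistent hill. The next proposition bounds how long such a hill can survive. It is a quantitative form of the escape argument of [CB18].

**Proposition 2.** *Let $w$ range over a closed connected Riemannian manifold of dimension $d$, and let $p_0$ have density at least $1/B$ on $\{|c|\le 1/B\}$. Let $D$ be a closed region with $C^1$ boundary that contains a ball of radius $\alpha\le1$. Suppose that, for all $t\in[T,T']$, we have $V\ge\alpha$ on $D$ and $\nabla V$ points strictly into $D$ on $\partial D$. Then*
$$T'\le\exp\big(C(1+T)^2/\alpha^2\big),$$
*where $C$ depends only on the model, $f$ and $B$. The same holds with $-V$ in place of $V$.*

*Proof.* On $[T,T']$, the set $\{c\ge0\}\times D$ is forward invariant. The set $\{c\le0\}\times D$ is backward invariant, and in it $|c|$ grows backward in time at rate at least $\alpha$. Since $|c(T)|\le C(1+T)$, the second set contains no particle at time $T_1=T+2C(1+T)/\alpha$. We may assume that $T_1<T'$.

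Consider the particles starting at the points $(0,w_0)$. The map $w_0\mapsto w(T_1)$ is homotopic to the identity, hence onto. So one of these particles arrives at the center of the ball. By the Lipschitz bound, the mass in $\{c>0\}\times D$ at time $T_1$ is at least $\alpha^{d+1}e^{-C(1+T_1)^2}$. This mass stays there, and (2) gives
$$(T'-T_1)\,\alpha^{d+3}e^{-C(1+T_1)^2}\le L(0).\qquad∎$$

We now show that an exponential can indeed be lost on every one of infinitely many plateaus.

## 3. Application to a one-dimensional network

### 3.1. The model and the main result

Let $\varphi(w,x)=\sigma(wx)$ with $w,x\in\mathbb R$. We assume that $\sigma\in C^2(\mathbb R)$ is odd and that, for some $1<a_*<a_1$:

- $\sigma(a)=a$ on $[0,1]$, and $\sigma$ is concave on $[0,a_*]$;
- $\sigma'(a_*)=0$, $\sigma''(a_*)<0$, and $\sigma'<0$ on $(a_*,a_1)$;
- $\sigma$ is convex near $a_1$ and vanishes on $[a_1,\infty)$.

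The training set has $n\in\mathbb N\cup\{\infty\}$ points, indexed by $j\ge1$. Given a small $\eta>0$ and a large amplitude $\lambda$, we set
$$x_j=(2a_1)^j,\qquad \mu(\{x_j\})=\eta^jx_j^{-2},\qquad f(x_j)=\lambda y_jx_j,\tag{3}$$
where $y_j$ are any numbers with $\eta^j\le(-1)^jy_j\le2\eta^j$. The initial distribution has a density satisfying
$$p_0\le B,\qquad p_0=0\ \text{ for }|c|>B,\qquad p_0\ge 1/B\ \text{ for }|c|\le 1/B,\ |w|\le1.\tag{4}$$
For example, $c$ can be uniform on $[-1,1]$ and $w$ an independent standard Gaussian.

Let $T_j$ be the first time at which $L\le\lambda^2\eta^{3j+1}$, and put $S_j=\lambda T_j$.

**Theorem.** *For every such $\sigma$ there is $\eta_0>0$ with the following property. For all $0<\eta\le\eta_0$ and $B\ge1$ there is $\lambda_0$ such that the following statements hold for all $\lambda\ge\lambda_0$, all $n$, all data (3) and all initial densities (4).*

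1. *We have $\lambda^{1/2}\le S_1\le\lambda^2$ and*
$$\exp\big(S_j^{1/2}\big)\le S_{j+1}\le\exp\big(S_j^2\big),\qquad 1\le j<n.$$
2. *If $n=\infty$, there is $A=A(\sigma,\eta,B,\lambda)$ such that*
$$A^{-1}\eta^{3\log^*t}\le L(t)\le A\,\eta^{3\log^*t},\qquad t\ge1.$$
3. *With frozen inner weights, $L(t)\le C(\sigma,B)\lambda^2/t$, uniformly in $n$.*

The mechanism is, informally, as follows. The point $x_j$ is seen only by neurons with $|w|<a_1/x_j$, and these intervals are nested. While the residual at $x_j$ dominates, the origin is a saddle of (1), so the smaller intervals are emptied exponentially fast. Output weights, in contrast, grow only linearly. If a fraction $\pi$ of the neurons sees $x_j$, fitting this point takes time about $1/\pi$ and leaves a fraction about $e^{-1/\pi}$ for $x_{j+1}$.

The main difficulty is to prove that the expelled neurons never return. They must keep moving, because each new cluster changes the prediction at all earlier points. The alternating signs of the labels make this motion carry them in the safe direction.

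### 3.2. Rescaling and stages

Put
$$\ell_j=1/x_j,\qquad \psi_j(w)=\ell_j\sigma(w/\ell_j),\qquad \kappa=a_*/\sigma(a_*)\ge1.$$
Then $\psi_j(w)=w$ on $I_j=\{|w|<\ell_j\}$, and $\psi_k(w)=0$ if $k>j$ and $|w|\ge\ell_j/2$. Fix $a_2\in(a_*,a_1)$ and define the *trap*
$$D_j=\{(c,w):\ \ell_j\le|w|\le a_2\ell_j,\ \ y_jcw\ge0\}.$$

From now on we use the measure $m=p/\lambda$ and multiply time by $\lambda$. System (1) keeps its form, with
$$V=\sum_k\rho_k\psi_k,\qquad \rho_k=\eta^k(y_k-F_k),\qquad F_k=\int c\psi_k\,dm.$$
The loss is $L=\frac{\lambda^2}2\sum_k\eta^{-k}\rho_k^2$. For small $\eta$, the assumptions of section 2.1 hold. We write $z=(c,w)$ and, for a finite vector $u$,
$$V_u=\sum_iu_i\psi_i,\qquad X_u(z)=\nabla_z(cV_u)=(V_u,\,cV_u').$$
The vector with all entries equal to one is denoted by $\mathbf 1$.

We divide time into stages $[t_{j-1},t_j]$. Let $t_0=0$ and $\pi_1=1/\lambda$, and let $\mathcal A_1$ be the set of all particles. In stage $j$, put
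$$r=\Big(\sum_{i\le j}\eta^{j-i}\rho_i^2\Big)^{1/2},\qquad \tau(t)=\int_{t_{j-1}}^tr\,ds.$$
Let $s_1$ be the first time in this stage at which $r=\eta^{2j+1/4}$, and put $\tau_1=\tau(s_1)$. Define
$$\pi_{j+1}=e^{-0.999\,\tau_1},\qquad \mathcal A_{j+1}=\{\text{particles lying in }I_j\text{ at time }s_1\}.$$
Let $t_j$ be the first time after $s_1$ at which $r=\pi_{j+1}^{2/5}$. A time that is never reached is taken to be infinite. The complement of $\mathcal A_{j+1}$ is denoted by $\mathcal O_j$, so that $\mathcal O_0=\emptyset$.

Stage $j$ starts from the following hypothesis $H_j$.

- If $j>1$, then $t_{j-1}\le\pi_{j-1}^{-3}$ and $\exp(\pi_{j-1}^{-0.9})\le1/\pi_j\le\exp(\pi_{j-1}^{-1.1})$.
- We have $m(\mathcal A_j)\le\pi_j$. At time $t_{j-1}$, the mass in $I_j\cup D_j$ is at least $\pi_j^{1.005}$.
- At time $t_{j-1}$, we have $|\rho_i|\le\eta^{-j}\pi_j^{2/5}$ for $i<j$, and $\sum_k\eta^{-k}\rho_k^2\le5\eta^{3j}$.

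By (4), $H_1$ holds for large $\lambda$.

**Conventions on constants.** The letter $C$ denotes constants depending only on $\sigma$. In statements about level $j$, the letter $P$ denotes quantities of the form $C'(\log(1/\pi_j))^{C'}$, where $C'$ depends only on $\sigma,\eta,B$ and may change from line to line. Under $H_1,\dots,H_j$, each of $\ell_j^{-1}$, $\eta^{-j}$, $t_{j-1}$ and $1/\pi_{j-1}$ is at most $P$. We first choose $\eta$ small and then $\lambda$ large. Since $\pi_j\le1/\lambda$, each of the finitely many expressions $P\pi_j^{\epsilon}$ with $\epsilon>0$ that occur below is then small, uniformly in $j$.

In particular, $\|V\|_{C^2}\le C$ and $|c|\le B+Ct$. The density along a particle changes by a factor of at most $e^{Ct(B+t)}$ up to time $t$.

### 3.3. Three lemmas

For $t\ge t_j$, define a vector $G^j\in\mathbb R^j$ and a symmetric $j\times j$ matrix $K_j$ by
$$G^j_i=\int_{\mathcal O_j}c\psi_i\,dm,\qquad u^TK_ju=\int_{\mathcal O_j}|X_u|^2\,dm.$$
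We call $\mathcal O_j$ *good* at a given time if $K_j\succeq\pi_j^2$ and all its particles satisfy
$$|w|\ge\ell_j/2,\qquad|c|\le\pi_j^{-2}.$$
We call it *strictly good* if this holds with $\pi_j^{1.1}$, $0.7\ell_j$ and $\pi_j^{-1.1}$ in place of the three bounds. The particles of a good $\mathcal O_j$ feel only the residuals $\rho_1,\dots,\rho_j$. Statements about $\mathcal O_0$ are vacuous.

We say that $\mathcal O_j$ is *driven by $M$* on $[t_j,T]$ if $M$ is absolutely continuous and nondecreasing, $M(t_j)=0$, $M\le\eta^j$, and every particle of $\mathcal O_j$ satisfies
$$\Big|z(t)-z(t_j)-(-1)^j\int_{t_j}^tX_{K_j^{-1}\mathbf 1}(z)\,dM\Big|\le\pi_{j+1}^{1/10}.\tag{5}$$

In each lemma, $H_1,\dots,H_j$ are assumed. The first lemma describes the active stage.

**Lemma 1.** *Let $T\in[t_{j-1},t_j]$ be finite, and let $\mathcal O_{j-1}$ be good on $[t_{j-1},T]$. Then $T\le\pi_j^{-3}$ and $\int_{t_{j-1}}^T|(\rho_i)_{i<j}|\,dt\le\pi_j^{-1/5}$. On this interval,*
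$$G^{j-1}(t)-G^{j-1}(t_{j-1})=(-1)^{j-1}M(t)\mathbf 1+O(P\pi_j^{0.32}),\tag{6}$$
*where $M$ is $C^1$ and nondecreasing, $M(t_{j-1})=0$ and $M\le3\kappa\eta^j$.*

*If $T=t_j$, then $\pi_j^{-0.9}\le S_j\le\pi_j^{-1.1}$, the set $\mathcal O_j$ is strictly good at time $t_j$, and $H_{j+1}$ holds if $j<n$.*

The second lemma removes small oscillations from the motion.

**Lemma 2.** *Let $\mathcal O_{j-1}$ be good on $[t_{j-1},T]$. Suppose that its particles satisfy*
$$\Big|z(t)-z(t_{j-1})-\int_{t_{j-1}}^tX_{u(s)}(z(s))\,ds\Big|\le\pi_j$$
*for some $u(s)\in\mathbb R^{j-1}$ with $\int|u|\,ds\le2\pi_j^{-1/5}$. Suppose also that (6) holds with an absolutely continuous nondecreasing $M\le\eta^{j-1}$ vanishing at $t_{j-1}$. Then $\mathcal O_{j-1}$ is driven by $M$ on $[t_{j-1},T]$.*

The third lemma shows that driven particles do not return, and that they pass a monotone load to the previous level.

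**Lemma 3.** *Let $T\ge t_j$. Suppose that $\mathcal O_{j-1}$ is good on $[t_{j-1},T]$, and that $\mathcal O_j$ is good and driven by $M$ on $[t_j,T]$. Then $\mathcal O_j$ is strictly good on $[t_j,T]$, and*
$$\int_{t_j}^T\big|(K_j^{-1}\mathbf 1)_{i<j}\big|\,dM\le\pi_j^{-1/5},$$
$$G^{j-1}(t)-G^{j-1}(t_j)=(-1)^{j-1}(\kappa-1)M(t)\mathbf 1+O(P\pi_j^{0.32}).$$

### 3.4. Proof of the theorem

We argue by induction on $j$. Assume $H_1,\dots,H_j$, and assume that each $\mathcal O_i$ with $i<j$ is strictly good on $[t_i,t_{j-1}]$. Let $T\le t_j$ be any finite time up to which all these sets remain good.

By Lemmas 1 and 2, $\mathcal O_{j-1}$ is driven on $[t_{j-1},T]$. Suppose now that $\mathcal O_i$ is driven by $M_i$ on $[t_i,T]$. By Lemma 3 it is strictly good there. If $i>1$, we concatenate the conclusions of Lemma 1 on $[t_{i-1},t_i]$ with those of Lemma 3 and (5) on $[t_i,T]$. This gives the assumptions of Lemma 2 for $\mathcal O_{i-1}$, since $\pi_{i+1}^{1/10}\le\pi_i$. The resulting function $M_{i-1}$ is nondecreasing because $\kappa\ge1$, and
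$$M_{i-1}\le3\kappa\eta^i+(\kappa-1)\eta^i\le\eta^{i-1}.$$
Thus $\mathcal O_{i-1}$ is driven as well.

Descending in $i$, we find that all the sets $\mathcal O_i$ with $i<j$ are strictly good up to $T$. Particle velocities are uniformly bounded on bounded time intervals. By continuity, goodness therefore cannot be lost before $t_j$. Lemma 1 now shows that $t_j$ is finite and completes the induction step.

Statement 1 follows from $\pi_1=1/\lambda$, the first line of $H_{j+1}$, and $\pi_j^{-0.9}\le S_j\le\pi_j^{-1.1}$.

Statement 1 implies $S_{j+1}^{1/4}\ge\exp(S_j^{1/4})$ and $S_{j+1}^3\le\exp(S_j^3)$. Hence $\log^*T_j=j+O(1)$, with a constant depending on $\lambda$. Between the original times $T_j$ and $T_{j+1}$, the loss lies in $[\lambda^2\eta^{3j+4},\lambda^2\eta^{3j+1}]$. This proves statement 2.

For statement 3, let $\widetilde p_0$ be the $w$-marginal of $p_0$. Define $c_*$ by
$$c_*(w)\widetilde p_0(w)=\frac{8\lambda}3\sum_k(y_k-y_{k+1})\,\ell_k^{-2}\,\mathbf 1_{[\ell_k/2,\ell_k]}(w),$$
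with $y_{n+1}=0$ if $n$ is finite. The $k$th term contributes $\lambda(y_k-y_{k+1})$ to $\int c_*\psi_i\,dp_0$ if $i\le k$, and nothing otherwise. So $c_*$ represents $f$ exactly. For small $\eta$ we have $|c_*|\le CB^2\lambda$, and Proposition 1 applies. ∎

We make two remarks.

1. Statements 1 and 2 persist if the inner weights have any fixed positive learning rate $\beta$, with $\lambda$ replaced by $\sqrt\beta\lambda$ in the definition of $S_j$ and in the bounds on $S_1$. The substitution $c\mapsto\sqrt\beta\,c$ reduces this case to (1) with amplitude $\sqrt\beta\lambda$ and a different $B$.
2. For $n=\infty$, the second moment of $c$ is unbounded in time, by (16) below. The solution thus reaches zero loss without converging in the quadratic Wasserstein metric, which is the convergence assumed in [CB18, PPP26].

## Appendix A. Supplementary material

We fix $j$ and write $\pi,\ell,\psi$ for $\pi_j,\ell_j,\psi_j$. Put $\psi_*=\max\psi$. Changing the signs of $c$ and of all labels if necessary, we take $y_j>0$, so that the factor $(-1)^j$ is replaced by $+1$. Since $V$ is odd, the map $z\mapsto-z$ takes particles to particles.

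We write $\nu$ for any quantity bounded by $\pi^{-C}\pi_{j+1}^{1/10}$. By (14) below, such quantities are smaller than any fixed power of $\pi$.

### A.1. Three estimates at a fixed time

Let $\mathcal O_{j-1}$ be good and let $\mathcal S\subset\mathcal A_j$, so that $m(\mathcal S)\le\pi$. The quantity
$$Z(\mathcal S)=\int_{\mathcal S}(\psi_*|c|-c\psi)\,dm\ \ge\ \int_{\mathcal S}|c|(\psi_*-|\psi|)\,dm\ \ge 0$$
measures how much output weight lies away from the extrema of $\psi$.

**Growth and dissipation.** Fix an even $C^2$ function $\chi$ that vanishes for $|c|\le\pi^{-1/3}$ and satisfies
$$|\chi'|,|\chi''|\le1,\qquad |c|-2\pi^{-1/3}\le\chi(c)\le|c|.$$
Let $v=(q,v_j)\in\mathbb R^{j-1}\times\mathbb R$ with $|v_j-1|\le P|q|$. Then $\|V_v-\psi\|_{C^2}\le P|q|$. We claim that, at every point $(c,w)$,
$$\psi_*\chi'(c)V_v\le|X_v|^2-\tfrac12c^2V_v'^2+P|q|+P\pi^{2/3}.\tag{7}$$

Only the case $|c|\ge\pi^{-1/3}$ needs proof. The assumptions on $\sigma$ give $|\psi|(\psi_*-|\psi|)\le C|\psi'|$; near the ends of the support this follows from convexity. Since $s\mapsto\psi_*s-s^2$ is concave,
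$$\psi_*|V_v|-V_v^2\le C|\psi'|+P|q|\le C|V_v'|+P|q|\le\tfrac12c^2V_v'^2+C\pi^{2/3}+P|q|.$$
This proves (7).

Put
$$\Gamma=\tfrac12q^TK_{j-1}q+\tfrac12\int_{\mathcal S}c^2V_v'^2\,dm\ \ge\ |q|^2/P.$$
We integrate (7) over $\mathcal S$ and use $P\pi|q|\le\frac12q^TK_{j-1}q+P\pi^2$. This gives
$$\psi_*\int_{\mathcal S}\chi'(c)V_v\,dm\le\int_{\mathcal S\cup\mathcal O_{j-1}}|X_v|^2\,dm-\Gamma+P\pi^{5/3}.\tag{8}$$

**Contribution to earlier points.** For $i<j$, the function $\psi_i-\kappa\psi$ is bounded and Lipschitz and vanishes at $\pm a_*\ell$. The extrema of $\psi$ are nondegenerate, so $|\psi_i-\kappa\psi|\le P(\psi_*-|\psi|)^{1/2}$.

Suppose that $Z(\mathcal S)\le2\pi^{0.64}$ and $|\int_{\mathcal S}c\psi\,dm|\le P$. Then $\int_{\mathcal S}|c|\,dm\le P$, and the Cauchy–Schwarz inequality gives
$$\int_{\mathcal S}c\psi_i\,dm=\kappa\int_{\mathcal S}c\psi\,dm+O(P\pi^{0.32}).\tag{9}$$

**The Gram matrix.** Suppose that $\mathcal O_j=\mathcal O_{j-1}\cup\mathcal S$. For $u=(u',u_j)$,
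$$u^TK_ju\ge u'^TK_{j-1}u'+\tfrac12u_j^2\int_{\mathcal S}\psi^2\,dm-P\pi|u'|^2.$$
The last term is absorbed by the first. Therefore
$$\int_{\mathcal S}\psi^2\,dm\ge\pi^{1.005}/P\quad\Longrightarrow\quad K_j\succeq\pi^{1.005}/P.\tag{10}$$

### A.2. The active stage (Lemma 1)

Put $v=(q,v_j)=(\rho_1,\dots,\rho_j)/r$ and $U=V/r$. Then $U=V_v+V_+$, where $V_+=r^{-1}\sum_{k>j}\rho_k\psi_k$ is supported in $I_j$. With $X_+=(V_+,cV_+')$, we have
$$\frac{dz}{d\tau}=X_v+X_+,\qquad\frac{dr}{d\tau}=-\eta^j\int X_v\cdot(X_v+X_+)\,dm.\tag{11}$$
At time $t_{j-1}$, all particles have $|c|\le P$, so $|F_j|\le P\pi$. Hence at that time $v_j>0$, $|q|\le P\pi^{2/5}$ and $\frac12\eta^{2j}\le r\le3\eta^{2j}$.

We work on the maximal initial subinterval of $[t_{j-1},T]$ on which
$$v_j\ge\tfrac12,\quad|q|\le\pi^{1/10},\quad\int|q|\,d\tau\le\pi^{-1/5},\quad\tau\le\pi^{-1.02},\quad t\le\pi^{-3}.\tag{12}$$
Steps 1–6 improve each of these bounds strictly, so this subinterval is all of $[t_{j-1},T]$.

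By $H_j$ and monotonicity of the loss, $|\rho_k|\le C\eta^{(3j+k)/2}$. In particular, $\sum_{k>j}|\rho_k|\le C\eta^{2j+1/2}$. For $t\le s_1$, we therefore have on $I_j$
$$|U'-1|\le\delta,\qquad|U-w|\le\delta|w|,\qquad|U''|\le P,\qquad|X_+|\le\tfrac12|X_v|,\tag{13}$$
where $\delta=C\eta^{1/4}\le10^{-4}$.

**Step 1: the trap.** On $[\ell,a_2\ell]$ we have $U=\psi+O(P|q|)$ in $C^2$. Thus $U\ge\ell/C$ there, and $U'(\ell)>0>U'(a_2\ell)$. It follows that $D_j$ and $I_j\cup D_j$ are forward invariant, and that $d|c|/d\tau\ge\ell/C$ in $D_j$.

Likewise, the set $\{\ell\le|w|\le a_2\ell,\ cw\le0\}$ is backward invariant, and in it $|c|$ grows backward at rate at least $\ell/C$. Since $|c|\le P$ at the start, this set contains no particle once $\tau\ge\tau_0$, for some $\tau_0\le P$. From then on, no particle enters $I_j$.

For $t\le s_1$ we have $|U|\le C\ell+P|q|$, so $|c|\le C\ell\tau+P\pi^{-1/5}$. At time $s_1$ we have $F_j\ge y_j/2$, and only $\mathcal A_j$ contributes to $F_j$. Hence, if $s_1$ is reached,
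$$\tau_1\ge1/(P\pi).\tag{14}$$

Call a particle *regular* at time $t$ if $t\le s_1$ or if it does not belong to $\mathcal A_{j+1}$. After $s_1$, regular particles lie outside $I_j$, where $X_+=0$. The above bound on $|c|$ therefore holds for all regular particles.

**Step 2: large weights stay near the extrema.** Choose a closed interval $J\subset(1,a_2)$ with $a_*$ in its interior on which $\sigma''<0$. The *core* $\{cw>0,\ |w|\in\ell J\}$ is forward invariant. We claim that
$$|c|\le P\pi^{-1/5}\le\pi^{-1/4}\quad\text{for regular particles outside the core.}\tag{15}$$

Such a particle has not visited the core during this stage. By symmetry, consider a maximal time interval on which $c>0$. At its left end $c\le P$. Let $g$ be the bounded Lipschitz function with $g=0$ for $w\le0$ and $g'=\operatorname{sgn}\psi'$ for $w>0$.

For positive $w\notin\ell J$ we have $\psi\le C\ell|\psi'|$. Together with (13), this shows that $U-C_1g'U'\le P|q|$ along the particle, for a suitable constant $C_1$. Put
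$$e=\tfrac12c^2+C_1(\|g\|_\infty-g(w))\ge\tfrac12c^2.$$
For almost every $\tau$,
$$\frac{de}{d\tau}=c\,(U-C_1g'U')\le P\sqrt e\,|q|.$$
Integration and (12) give (15).

**Step 3: depletion.** Let $\pi^{-1/2}\le\tau\le\tau_1$. A particle lying in $I_j$ at time $\tau$ has been there since $\tau_0$. By (13),
$$\frac{d(cw)}{d\tau}\ge(1-\delta)(c^2+w^2)\ge2(1-\delta)|cw|.$$
By (15), $|cw|\le\pi^{-1/4}$ throughout. Consider the midpoint of $[\tau_0,\tau]$, and integrate forward or backward from it according to the sign of $cw$. We find that at the midpoint
$$|cw|\le\epsilon:=\pi^{-1/4}e^{-(1-\delta)(\tau-\tau_0)}.$$
The set $\{|c|\le\pi^{-1/4},\ |w|\le1,\ |cw|\le\epsilon\}$ has area at most $C\epsilon\log(1/(\pi\epsilon))$.

The same differential inequality gives $\int c^2\,d\tau\le C\pi^{-1/4}$ on $[\tau_0,\tau]$. The divergence of the velocity field is $cU''$, so its integral along the particle is at most $P(\tau\pi^{-1/4})^{1/2}\le P\pi^{1/8}\tau$ in absolute value. The density at time $\tau_0$ is at most $e^P$. Multiplying the bounds on density and area, we find that the mass in $I_j$ at time $\tau$ is at most $e^{-0.999\tau}$. In particular, $m(\mathcal A_{j+1})\le\pi_{j+1}$.

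Let $\mathcal B\subset\mathcal A_j$ be the set of particles lying in $D_j$ at $\tau=\pi^{-1/2}$. By $H_j$, Step 1 and the estimate just proved,
$$m(\mathcal B)\ge\tfrac12\pi^{1.005},\qquad|c|\ge1/(P\pi)\ \text{ on }\mathcal B\text{ for }t\ge s_1.\tag{16}$$

After $s_1$, the non-regular particles have mass at most $\pi_{j+1}$ and satisfy $|c|\le C\pi^{-3}$. Their contributions to the derivatives in Steps 4–6 are at most $\pi^{-C}\pi_{j+1}r^{-2}$. Since $r\ge\pi_{j+1}^{2/5}$, these contributions are of size $\nu$.

**Step 4: the excess dissipation is small.** We apply (7) with $\mathcal S=\mathcal A_j$. For a regular particle, (7) remains true with $U$ in place of $V_v$ on the left and $X_v\cdot(X_v+X_+)$ in place of $|X_v|^2$ on the right. Indeed, nothing changes outside $I_j$. Inside $I_j$, the left side vanishes by (15), and the right side is nonnegative by (13).

Define
$$E=\eta^{-j}r-y_j+\psi_*\int_{\mathcal A_j}\chi\,dm=\eta^{-j}(r-\rho_j)+\int_{\mathcal A_j}(\psi_*\chi-c\psi)\,dm.$$
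By (11) and the derivation of (8), we have $dE/d\tau\le-\Gamma+P\pi^{5/3}$. Initially $E\le P\pi^{4/5}$. Replacing $\chi$ by $|c|$ costs at most $C\pi^{2/3}$. Since $5/3-1.02>0.64$, we obtain
$$(r-\rho_j)+Z(\mathcal A_j)+\int\Gamma\,d\tau\le\pi^{0.64}.\tag{17}$$
By the Cauchy–Schwarz inequality, $\int|q|\,d\tau\le P\pi^{-0.19}$. This improves the third bound in (12).

**Step 5: the residual does not rotate.** Put $R=\int|X_v|^2\,dm\le2\Gamma+P\pi$. By (17), the integral of $R$ over any $\tau$-interval of length one is at most $3\pi^{0.64}$. In particular, (11) shows that $r\ge1/P$ as long as $\tau\le\tau_1+1$. In this range, (17) gives
$$|q|^2\le P(1-v_j)\le P\pi^{0.64}.$$

For later times we use the classical monotonicity of Dirichlet quotients (cf. [FS84]). Let $K$ be the $j\times j$ Gram matrix over all particles, $\Omega=\operatorname{diag}(\eta^i)_{i\le j}$ and $\rho=(\rho_i)_{i\le j}$. Then
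$$R=\frac{\rho^TK\rho}{\eta^j\rho^T\Omega^{-1}\rho}.$$
After $s_1$, we have $\dot\rho=-\Omega K\rho$ up to the contribution of the non-regular particles. For fixed $K$, this evolution does not increase $R$, because
$$(\rho^TK\rho)^2\le(\rho^T\Omega^{-1}\rho)(\rho^TK\Omega K\rho).$$
Accounting for the motion of the particles, we get
$$\frac{dR}{d\tau}\le2\int_{\text{regular}}X_v^T\begin{pmatrix}0&V_v'\\V_v'&cV_v''\end{pmatrix}X_v\,dm+\nu\le P\pi^{-1/4}R+\nu.$$
Here we used $cV_v''<0$ in the core and (15) outside it.

For $\tau\ge\tau_1+1$, we integrate from a point of $[\tau-1,\tau]$ at which $R\le3\pi^{0.64}$. This gives $|q|^2\le PR\le P\pi^{0.39}$. Since $v_j^2\ge1-|q|^2$, the first two bounds in (12) are improved.

**Step 6: duration.** The integrand in (11) is nonnegative for regular particles. Writing $m(D_j)$ for the current mass in the trap, we have for $\tau\ge\pi^{-1/2}$
$$-\frac{\dot r}r=-\frac{dr}{d\tau}\ge\frac{\eta^j\ell^2m(D_j)}C\ge\frac{\pi^{1.005}}P.\tag{18}$$
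Thus $r$ is nonincreasing throughout the stage, and $\tau\le P\pi^{-1.005}$. Before $s_1$ we have $t\le P(1+\tau)$. After $s_1$ we have $r\ge e^{-\tau_1}$, so (18) gives $t\le P\pi^{-2.01}$. This improves the last two bounds in (12).

**Step 7: the load on earlier levels.** By (17), $|\rho_i|\le P\pi^{0.32}$ for $i<j$, and $F_j=y_j-\eta^{-j}r+O(P\pi^{0.64})$. Since $G^{j-1}_i=F_i-\int_{\mathcal A_j}c\psi_i\,dm$, estimate (9) gives (6) with
$$M(t)=\kappa\eta^{-j}\big(r(t_{j-1})-r(t)\big)\le3\kappa\eta^j.$$
Also $\int|(\rho_i)_{i<j}|\,dt=\int|q|\,d\tau$. This proves the first part of the lemma.

**Step 8: the end of the stage.** Let $T=t_j$. The bounds $1/(P\pi)\le\tau_1\le P\pi^{-1.005}$ give the first line of $H_{j+1}$. After $s_1$, we have $|F_k|\le\nu\ell_k$ for all $k>j$. Together with $r(t_j)=\pi_{j+1}^{2/5}$, this gives the third line.

Let $s_2\in(s_1,t_j)$ be the time at which $r=\eta^{2j+3}$. The loss is above $\lambda^2\eta^{3j+1}$ at $s_1$ and below this value at $s_2$. Hence
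$$1/(P\pi)\le s_1\le S_j\le s_2\le P\pi^{-1.005}.$$

At time $t_j$, the particles of $\mathcal O_j$ satisfy $|w|\ge\ell$ and $|c|\le P\pi^{-1.005}$. Moreover, $\mathcal O_{j-1}\subset\mathcal O_j$, and $\mathcal B\subset\mathcal O_j$ lies in $D_j$. By (10) and (16), $\mathcal O_j$ is strictly good at $t_j$.

**Step 9: enough particles survive.** It remains to bound from below the mass in $I_{j+1}\cup D_{j+1}$, for $j<n$.

At time $s_1$, the particles outside the core contribute at most $P\pi^{3/4}$ to $F_j\ge y_j/2$, and all particles satisfy $|c|\le C\ell\tau_1$. Hence $y_j\le C\ell^2\tau_1m(D_j)$. By (18), we then have $-\dot r/r\ge\eta^{2j}/(C\tau_1)$ after $s_1$. Consequently,
$$\int_{s_1}^{s_2}\sup_{I_j}|V'|\,dt\le\int_{s_1}^{s_2}\big(2r+C\eta^{2j+1/2}\big)dt\le C\eta^{1/4}\tau_1.$$

Let $s$ be the time at which $\tau=\tau_1/2$. By the last estimate, (13) and $t_{j-1}\le P$, the integral of $\sup_{I_j}|V'|$ over each of $[0,s]$ and $[s,s_2]$ is at most $0.5005\,\tau_1$. In $I_j$ we have $|\dot z|\le\sup_{I_j}|V'|\,|z|$.

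Consider the characteristics that lie in the disc $|z|\le e^{-0.501\tau_1}$ at time $s$. They satisfy $|z|\le e^{-0.0005\tau_1}$ on all of $[0,s_2]$, so their density changes by a bounded factor. By (4), their mass is at least
$$\frac{e^{-1.002\tau_1}}{CB\lambda}\ge\pi_{j+1}^{1.005}.$$
They lie in $I_{j+1}$ at time $s_2$.

On $[s_2,t_j]$, the residual $\rho_{j+1}$ has the sign of $y_{j+1}$ and absolute value at least $\frac12\eta^{2j+2}$. The odd function $V-\rho_{j+1}\psi_{j+1}$ has slope at most $C\eta^{2j+3}$ on $I_j$. As in Step 1, the set $I_{j+1}\cup D_{j+1}$ is therefore forward invariant on $[s_2,t_j]$. This proves $H_{j+1}$. ∎

### A.3. Removing oscillations (Lemma 2)

The argument is an integration by parts of the kind used in averaging theory (cf. [KJ87]). For particles of $\mathcal O_{j-1}$, put
$$\bar z(t)=z(t_{j-1})+\int_{t_{j-1}}^tX_u(z)\,ds.$$
Let $\bar G$ and $\bar K$ be $G^{j-1}$ and $K_{j-1}$ evaluated at the positions $\bar z$. All these objects depend on the positions in a $P$-Lipschitz way, and $|\bar z-z|\le\pi$. Hence $\|\bar K^{-1}\|\le P$ and
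$$\dot{\bar z}=X_u(\bar z)+O(P\pi|u|),\qquad\dot{\bar G}=\bar Ku+O(P\pi|u|).$$

By (6), the function $\xi=\bar G-\bar G(t_{j-1})+M\mathbf 1$ satisfies $|\xi|\le P\pi^{0.32}$. For a fixed particle, define a linear map $Y(t)$ by $Yb=X_{\bar K^{-1}b}(\bar z)$. Then $\|Y\|\le P$, $\|\dot Y\|\le P|u|$ and
$$\dot{\bar z}=-\dot M\,Y\mathbf 1+Y\dot\xi+O(P\pi|u|).$$
Integration by parts gives
$$\Big|\int Y\dot\xi\,dt\Big|\le P\pi^{0.32}\Big(1+\int|u|\,dt\Big)\le P\pi^{0.12}.$$
Replacing $\bar z$ by $z$ in the remaining terms costs at most $P\pi$. The total error is below $\pi^{1/10}$, which is (5) for $\mathcal O_{j-1}$. ∎

### A.4. The driven motion (Lemma 3)

Put $\mathcal S=\mathcal O_j\setminus\mathcal O_{j-1}\subset\mathcal A_j$ and $K=K_j$. We introduce a new clock, starting from zero at $t_j$, and a new direction:
$$d\tau=(\mathbf 1^TK^{-1}\mathbf 1)\,dM,\qquad v=(q,v_j)=\frac{K^{-1}\mathbf 1}{\mathbf 1^TK^{-1}\mathbf 1}.$$
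Since $\sum_iv_i=1$, section A.1 applies to $v$, and $V_v(w)=w$ on $I_j$. We also have
$$Kv\,d\tau=\mathbf 1\,dM,\qquad v^TKv\,d\tau=dM.\tag{19}$$

By goodness, $|v|$ and $\tau$ are at most $\pi^{-C}$. Let $g(c,w)$ have first and second derivatives bounded by $\pi^{-C}$ on $|c|\le2\pi^{-2}$. We apply the chain rule to the path $z(t_j)+\int X_v(z)\,d\tau$ and use (5). This gives, for $t_j\le s\le t\le T$,
$$g(z(t))-g(z(s))=\int_s^t\nabla g\cdot X_v\,d\tau+O(\nu).\tag{20}$$

**The cluster persists.** Take $g=c\psi_i$ in (20) and integrate over $\mathcal O_j$. By (19),
$$G^j(t)-G^j(t_j)=M\mathbf 1+O(\nu).\tag{21}$$
Note that $G^j_j=\int_{\mathcal S}c\psi\,dm$.

Next take $g=\psi_*\chi(c)$, integrate over $\mathcal S$, and use (8) and (19). The increment of $\psi_*\int_{\mathcal S}\chi\,dm$ is at most $M-\int\Gamma\,d\tau+P\pi^{5/3}\tau+\nu$. We subtract the last component of (21) and use (17) at time $t_j$. As long as $\tau\le\pi^{-1.02}$, this gives
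$$Z(\mathcal S)+\int\Gamma\,d\tau\le2\pi^{0.64},\qquad\int|q|^2d\tau\le P\pi^{0.64},\qquad\int|q|\,d\tau\le P\pi^{-0.19}.\tag{22}$$

By goodness, each particle of $\mathcal O_j$ keeps the sign of $w$. By symmetry we consider $w>0$. There $-P|q|\le V_v\le C+P|q|$. So $c$ decreases by at most $P\pi^{-0.19}$ and increases by at most $C\tau+P\pi^{-0.19}$.

In particular, $|c|\ge1/(P\pi)$ continues to hold on $\mathcal B$. By the bound on $Z(\mathcal S)$, the part of $\mathcal B$ where $|\psi|\le\psi_*/2$ has mass at most $P\pi^{1.64}$. Now (16) and (10) give $K\succeq\pi^{1.005}/P$. Since $M\le1$, it follows that $\tau\le P\pi^{-1.005}$. The restriction $\tau\le\pi^{-1.02}$ is therefore never reached. Thus (22) and $|c|\le P\pi^{-1.005}$ hold on all of $[t_j,T]$.

The integral bound of the lemma is the last estimate in (22). The formula for $G^{j-1}$ follows from (21), (9) and $G_i^{j-1}=G_i^j-\int_{\mathcal S}c\psi_i\,dm$.

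**No particle returns.** It remains to show that $w\ge0.7\ell$. By (15) and the preceding bound on the decrease of $c$, we have $c>-\pi^{-1/4}$ throughout.

Choose $a_3\in(a_*,a_2)$ and a smooth nondecreasing function $h$ with $h=0$ on $(-\infty,a_3]$ and $h=1$ on $[a_2,\infty)$. Put
$$g_1=c+\pi^{-1/4}h(w/\ell).$$
By Step 1 of section A.2, $g_1\ge0$ at time $t_j$. Whenever $g_1\le0$, we have $-\pi^{-1/4}<c\le0$ and $\ell/2\le w<a_2\ell$. At such points,
$$\nabla g_1\cdot X_v=V_v+\pi^{-1/4}\ell^{-1}h'(w/\ell)\,c\,V_v'.$$

In this region $\psi\ge\ell/C$, and $\psi'\le-1/C$ where $h'\ne0$. The right-hand side is therefore nonnegative if $|q|$ is below a threshold $1/P$. Above this threshold it is at least $-P\pi^{-1/2}|q|$, hence at least $-P\pi^{-1/2}|q|^2$. We apply (20) from the last time at which $g_1=0$ and use (22). This gives $g_1\ge-P\pi^{0.14}$. In particular, $c\ge-\ell/100$ whenever $w\le\ell$.

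Finally, put $g_2=w+\frac\ell{10}\tanh(c/\ell)$. For $\ell/2\le w\le\ell$ we have $X_v=(w,c)$. For $c\ge-\ell/100$, it follows that
$$\nabla g_2\cdot X_v=c+\frac{w}{10\cosh^2(c/\ell)}\ge0.$$
Applying (20) from the last time at which $w=\ell$, we get $w\ge\ell-\ell/5-\nu\ge0.7\ell$. So $\mathcal O_j$ is strictly good. ∎
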